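# TIME-DOMAIN EXPANSIONS AND SENSITIVE AVERAGE OPTIMALITY IN FINITE MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A Markov renewal program is a sequential decision problem in which the time between decisions is random (Jewell [9]). Let $V^\pi(t)$ be the expected income that policy $\pi$ earns during $[0,t]$, and let $v^\pi(s)$ be the present value of its entire income at interest rate $s$. Both are vectors, with one component for each initial state. For finitely many states, Denardo ([5], Theorem 1) proved that a stationary policy satisfies

$$v(s)=s^{-1}V_{-1}+V_0+\cdots+s^nV_n+o(s^n),\qquad s\to0+, \tag{1}$$

provided the transition times have $n+2$ moments and the incomes have $n+1$. The discrete-time case is due to Blackwell [1] and to Miller and Veinott [12]. Dekker and Hordijk [3] carried the semi-Markov theory to denumerable state spaces.

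Expansion (1) concerns one stationary policy and one way of weighting time. It does not describe a decision-maker who changes decisions as the end of the horizon approaches. Nor does it determine how income accrues in time, since its remainder has no fixed sign and cannot simply be inverted. This paper proves a stronger expansion from a weaker hypothesis. Throughout, states and decisions are finite in number, the chain structure is arbitrary, and $n\ge0$. We require Denardo's moments only of the state-decision pairs that can recur, and one moment fewer of the others. This hypothesis is called $H(n)$.

Let $I_n^\pi$ be the $n$-fold integral of $V^\pi$, and let $T$ be an independent random horizon with $n+1$ moments. Theorem 1 shows under $H(n)$ that

$$\sup_\pi \mathsf E\,I_n^\pi(T)=\sum_{m=-1}^nV_m\,\frac{\mathsf E\,T^{n-m}}{(n-m)!}+o(1). \tag{2}$$

The supremum is over all randomized history-dependent policies, and a single stationary policy attains it to within $o(1)$. The limit is taken along any *flat* sequence of horizons. This means that the law of $T$, rounded to any fixed mesh, becomes invariant in total variation under a shift by one cell. The error is bounded over all horizons, flat or not. With more moments and a horizon density of small variation, it has an explicit rate.

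Expansion (1) is the case of (2) with one decision per state and exponential $T$. Other choices give Cesàro expansions of every positive order, and expansions for multiply monotone discount functions (Corollary 1).

Denardo ([5], Section 4) pointed out that the equivalence of $n$-discount and $n$-average optimality, known in discrete time, had not been established for Markov renewal programs. Theorem 2 establishes it under $H(n)$, for stationary and nonstationary policies alike, and describes all the optimal policies. Example 1 shows that the equivalence fails if either moment condition on the recurrent pairs is weakened by any factor decreasing to zero.

Theorem 3 supplies three converses. Flatness is necessary for (2) to hold in every program. The monotonicity assumed in Corollary 1 is necessary in the same sense. The conditions that $H(n)$ places on transition times are necessary for (1) to hold for all stationary policies and lump-sum incomes.

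The closest earlier work is of two kinds. The discrete-time equivalence comes from Denardo and Miller [6], Lippman [11], Veinott (as reported in [5]) and Sladký [16]. Hordijk and Sladký [8] treat countably many states, and Rothblum and Veinott [14] treat branching chains with immigration. Sladký [15], [17] gives optimality conditions in semi-Markov models for the average and average overtaking criteria, which are the two lowest orders. We know of no treatment of general $n$ with general transition times. Separately, Renault [13] and Li, Quincampoix and Renault [10] study optimal values under general weights of small variation. Their limits, in much more general state spaces, correspond to the leading coefficient $V_{-1}$. Flatness is adapted from their conditions. Our results do not cover the infinite models of [3], [8], [10] and [13]; Example 2 shows that finiteness cannot simply be dropped.

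**2. The model.** The states are $1,\dots,N$, and state $i$ has a finite nonempty set $D_i$ of decisions. A *pair* is $a=(i,k)$ with $k\in D_i$. When $a$ is used, the probability that the next state is $j$ and the transition time lies in $dy$ is $Q_{aj}(dy)$. The measure $Q_a=\sum_jQ_{aj}$ is a probability on $[0,\infty)$, and $p_{aj}$ denotes the mass of $Q_{aj}$. The expected income from the transition is a finite signed measure $R_a$ on $[0,\infty)$, with time counted from the start of the transition.

State $S_l$ is observed and pair $a_l$ is selected at epoch $t_l$, where $t_0=0$. A *policy* may randomize and may depend measurably on all states, decisions and epochs observed so far. Decisions are not changed between epochs. A *stationary* policy assigns one fixed decision to each state.

Call $a$ *instantaneous* if $Q_a\{0\}=1$. As in [5], we assume that no stationary policy has an ergodic chain using only instantaneous pairs. Call $(i,k)$ *recurrent* if some stationary policy selects $k$ at $i$ and has $i$ in an ergodic chain of its embedded Markov chain. The other pairs are *transient*. For real $\alpha\ge0$, our hypothesis is the following.

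$H(\alpha)$: *For each recurrent pair, $Q_a$ has a finite moment of order $\alpha+2$ and $|R_a|$ has one of order $\alpha+1$. For each transient pair, $Q_a$ has a finite moment of order $\alpha+1$ and $|R_a|$ has one of order $\alpha$.*

For initial state $i$, define the occupation measures and the income measure by

$$M_{ia}^\pi(B)=\mathsf E_i^\pi\sum_{l\ge0}1\{a_l=a,\ t_l\in B\},\qquad V_i^\pi=\sum_aM_{ia}^\pi*R_a. \tag{3}$$

We write $V^\pi(t)$ for $V^\pi[0,t]$. Set $v^\pi(s)=\int e^{-st}V^\pi(dt)$ and $v^*(s)=\sup_\pi v^\pi(s)$. Suprema and inequalities of vectors are taken componentwise.

LEMMA 1. *There is a constant $K$ such that, for all $\pi$ and $i$,*

(i) *$\sum_aM_{ia}^\pi[t,t+1]\le K$ for every $t$;*

(ii) *$M_{ia}^\pi[0,\infty)\le K$ for every transient pair $a$.*

PROOF. Let $E_0=\varnothing$. Let $E_{m+1}$ consist of the states at which every instantaneous pair $a$ has $p_{aj}>0$ for some $j\in E_m$. These sets increase, so $E_{N+1}=E_N$. Each state outside $E_N$ has an instantaneous pair that keeps the process outside $E_N$. Since such chains are excluded, $E_N$ contains every state.

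Choose $\beta\in(0,1]$ no larger than any positive $p_{aj}$, and such that $Q_a[\beta,\infty)\ge\beta$ for every non-instantaneous $a$. By induction on $m$, from a state in $E_m$ the next $m$ transitions take time at least $\beta$ with probability at least $\beta^m$, whatever the past and the policy. Hence a block of $L=N\lceil2/\beta\rceil$ transitions takes time at least 2 with conditional probability at least $\beta^L$. Counting blocks from the first epoch in $[t,\infty)$ gives (i), with bound $L\beta^{-L}$.

For $0<\zeta<1$, maximizing $\mathsf E_i^\pi\sum_l\zeta^l1\{a_l=a\}$ is a finite discounted Markov decision problem, and a stationary policy is optimal [1]. A stationary policy uses a transient pair, if at all, only at a transient state. Its sum is therefore finite even at $\zeta=1$. There are finitely many stationary policies, so letting $\zeta\uparrow1$ gives (ii). □

*Horizons.* Fix an integer $n\ge0$. Let $e_m(x)=x^m/m!$ for $x\ge0$ and $e_m(x)=0$ for $x<0$, with $e_0(0)=1$. The $m$-fold integral of the income is

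$$I_m^\pi(x)=\int e_m(x-t)\,V^\pi(dt). \tag{4}$$

By Lemma 1, $|V_i^\pi|[t,t+1]$ is bounded uniformly in $t$ and $\pi$. Thus $I_n^\pi(x)=O(1+x^{n+1})$ uniformly in $\pi$.

A *horizon* is a probability $\mu$ on $[0,\infty)$ with finite $(n+1)$st moment. Set

$$J^\pi(\mu)=\int I_n^\pi\,d\mu=\int\Big[\int e_n(x-t)\,\mu(dx)\Big]V^\pi(dt),\qquad J^*(\mu)=\sup_\pi J^\pi(\mu). \tag{5}$$

If $\mu$ is exponential with mean $1/s$, then $J^\pi(\mu)=s^{-n}v^\pi(s)$. If $\mu$ is uniform on $[0,t]$, then $J^\pi(\mu)=I_{n+1}^\pi(t)/t$, the $(C,1)$ mean of $I_n^\pi$.

For $h>0$ put

$$c_l=\mu[lh,(l+1)h),\qquad \theta_h(\mu)=\sum_{l=-\infty}^\infty|c_{l+1}-c_l|. \tag{6}$$

A sequence $\{\mu_\nu\}$ of horizons is *flat* if $\theta_h(\mu_\nu)\to0$ for every $h>0$. The horizons need not have densities.

**3. Policy evaluation.** Assume $H(n)$ throughout this section. We first construct the coefficients in (2). We then express the return of an arbitrary policy as a polynomial plus a sum of residuals, one for each transition. The main step is to bound that sum without knowing when the transitions occur.

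*The coefficients.* Let

$$Q_{aj}^{[m]}=\int e_m\,dQ_{aj}\quad(0\le m\le n+2),\qquad R_a^{[m]}=\int e_m\,dR_a\quad(0\le m\le n+1).$$

For transient $a$ the top moments may not exist, and we put $Q_{aj}^{[n+2]}=R_a^{[n+1]}=0$ instead. Also put $R_a^{[-1]}=0$. Given vectors $V_{-1},\dots,V_{n+1}$ and a pair $a=(i,k)$, define Denardo's test quantities

$$z_m(a)=(-1)^mR_a^{[m]}+\sum_{l=0}^{m+1}(-1)^l\sum_jQ_{aj}^{[l]}V_{m-l,j}-V_{m,i},\qquad -1\le m\le n+1. \tag{7}$$

The next lemma applies the argument of [1], [12] and [19] to Taylor polynomials of the transforms.

LEMMA 2. *There are vectors $V_{-1},\dots,V_{n+1}$ and a stationary policy $\delta$ with the following properties. For every pair $a$, the first nonzero term of $z_{-1}(a),\dots,z_{n+1}(a)$, if there is one, is negative. All the terms vanish when $\delta$ uses $a$.*

PROOF. Put

$$\tilde q_{aj}(s)=\sum_{m=0}^{n+2}(-s)^mQ_{aj}^{[m]},\qquad \tilde r_a(s)=\sum_{m=0}^{n+1}(-s)^mR_a^{[m]}.$$

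If $Q_{aj}^{[1]}=0$, then $\tilde q_{aj}\equiv p_{aj}$; otherwise $\tilde q_{aj}$ has negative slope at 0. So for small $s>0$ we have $p_{aj}/2\le\tilde q_{aj}(s)\le p_{aj}$. Moreover, $1-\sum_j\tilde q_{aj}(s)$ is at least a positive multiple of $s$ unless $a$ is instantaneous.

Let $\tilde q^\eta$ and $\tilde r^\eta$ be the matrix and vector selected by a stationary policy $\eta$. Under $\eta$, every state leads in at most $N-1$ steps to a state whose pair is not instantaneous. Hence, for some $c>0$ and all small $s$,

$$\mathbf 1-(\tilde q^\eta)^N\mathbf 1=\sum_{l<N}(\tilde q^\eta)^l(\mathbf 1-\tilde q^\eta\mathbf 1)\ge cs\mathbf 1.$$

It follows that $(I-\tilde q^\eta)^{-1}=\sum_l(\tilde q^\eta)^l$ is $O(1/s)$ and is at least $I$ entrywise. Thus $\tilde v^\eta=(I-\tilde q^\eta)^{-1}\tilde r^\eta$ is rational in $s$, with at most a simple pole at 0.

For each small $s$, choose $\eta$ to maximize the sum of the components of $\tilde v^\eta(s)$. Then every pair $a=(i,k)$ satisfies

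$$\tilde r_a(s)+\sum_j\tilde q_{aj}(s)\tilde v_j^\eta(s)-\tilde v_i^\eta(s)\le0. \tag{8}$$

Otherwise, switching to $k$ at $i$ would give a policy $\eta'$ for which
$\tilde v^{\eta'}-\tilde v^\eta=(I-\tilde q^{\eta'})^{-1}(\tilde r^{\eta'}+\tilde q^{\eta'}\tilde v^\eta-\tilde v^\eta)$
is nonnegative and nonzero.

Some policy $\delta$ is chosen along a sequence of rates tending to 0. Let $V_m$ be the Laurent coefficients of $\tilde v^\delta$. With $\eta=\delta$ and $m\le n+1$, the coefficient of $s^m$ on the left of (8) is $z_m(a)$. That side is nonpositive along the sequence, and it vanishes identically when $\delta$ uses $a$. □

*The residuals.* Fix these vectors and this policy. With $\chi=1_{[0,1)}$, put

$$P(x)=\sum_{m=-1}^nV_m\,e_{n-m}(x),\qquad u(x)=P(x)+V_{n+1}\,\chi(x). \tag{9}$$

The vector $V_{n+1}$ is only a correction term; the true return need not have a coefficient of order $n+1$. For $a=(i,k)$ define

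$$\rho_a(x)=\int e_n(x-y)\,R_a(dy)+\sum_j\int u_j(x-y)\,Q_{aj}(dy)-u_i(x), \tag{10}$$

which vanishes for $x<0$. Finally, let

$$\Gamma_a(dy)=(1+y)^{n+1}Q_a(dy)+(1+y)^n|R_a|(dy).$$

This measure is finite for every pair, and it has a finite first moment for recurrent pairs.

Part (i) of the next lemma is a continuous-time counterpart of the recurrence used by Sladký [16].

LEMMA 3. (i) *For all $\pi$, $i$ and $x$,*

$$I_{n,i}^\pi(x)=u_i(x)+\sum_a\int\rho_a(x-t)\,M_{ia}^\pi(dt). \tag{11}$$

(ii) *There is a constant $C$ such that, for all $a$ and $x\ge0$,*

$$\rho_a(x)=\sum_{m=-1}^nz_m(a)e_{n-m}(x)+g_a(x),\qquad |g_a(x)|\le C\,\Gamma_a(x-1,\infty). \tag{12}$$

*The function $g_a$ has at most countably many discontinuities. If $a$ is recurrent, then $\int_0^\infty g_a(x)\,dx=z_{n+1}(a)$.*

PROOF. Conditioning on the history through the selection of $a_l$ gives

$$\mathsf E\rho_{a_l}(x-t_l)=\mathsf E\int e_n(x-t_l-y)R_{a_l}(dy)+\mathsf Eu_{S_{l+1}}(x-t_{l+1})-\mathsf Eu_{S_l}(x-t_l).$$

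The functions involved are locally bounded and vanish on the negative half-line. By Lemma 1, $\sum_l\Pr\{t_l\le x\}<\infty$. We may therefore sum over $l$, and the sum telescopes to (11).

For (ii), substitute

$$e_r(x-y)=\frac{(x-y)^r}{r!}-1\{y>x\}\frac{(x-y)^r}{r!}$$

into (10), and expand the first term as $\sum_{l=0}^r(-1)^le_l(y)e_{r-l}(x)$. This uses moments of $Q_a$ through order $n+1$ and of $R_a$ through order $n$. The coefficient of $e_{n-m}(x)$ is (7), and what remains is

$$\begin{aligned}g_a(x)={}&-\int_{y>x}\frac{(x-y)^n}{n!}R_a(dy)-\sum_j\sum_{m=-1}^nV_{m,j}\int_{y>x}\frac{(x-y)^{n-m}}{(n-m)!}Q_{aj}(dy)\\&+\sum_jV_{n+1,j}\,Q_{aj}(x-1,x]-V_{n+1,i}\,\chi(x).\end{aligned} \tag{13}$$

The bound in (12) holds term by term; for the last term, note that $\Gamma_a(x-1,\infty)\ge1$ when $x<1$. By dominated convergence, $g_a$ is continuous at $x\notin\{0,1\}$ unless $x$ or $x-1$ is an atom of $\Gamma_a$.

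For recurrent $a$, integrate (13) by Fubini's theorem, using

$$-\int_0^y\frac{(x-y)^r}{r!}\,dx=\frac{(-y)^{r+1}}{(r+1)!}.$$

The result is (7) with $m=n+1$. □

*Averaging over the horizon.* For a Borel function $F$ on the line, put

$$\|F\|=\sum_{m=-\infty}^\infty\ \sup_{m\le t<m+1}|F(t)|,\qquad F^\mu(t)=\int F(x-t)\,\mu(dx).$$

This is the norm associated with direct Riemann integrability in renewal theory [7]. Lemma 1 gives $\int|F|\,dM_{ia}^\pi\le K\|F\|$, so an estimate in this norm applies to all policies at once.

Let $\mathcal K$ be the class of Borel functions $\kappa$ that vanish on $(-\infty,0)$, are continuous almost everywhere, and satisfy $\|\kappa\|<\infty$ and $\int\kappa=0$. Say that $\mu$ has *variation* $\varepsilon$ if it has a density which, extended by zero, has total variation $\varepsilon$ on the whole line.

LEMMA 4. *Let $\kappa\in\mathcal K$.*

(i) *$\|\kappa^\mu\|\le2\|\kappa\|$ for every horizon $\mu$.*

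(ii) *$\|\kappa^{\mu_\nu}\|\to0$ for every flat sequence.*

(iii) *If $\mu$ has variation $\varepsilon\le1$ and $0<\gamma\le1$, then $\|\kappa^\mu\|\le6\varepsilon^\gamma\int_0^\infty(y+2)^\gamma|\kappa(y)|\,dy$.*

PROOF. A unit interval meets at most two of the intervals $[m,m+1)$. Hence $t\mapsto F(x\pm t)$ has norm at most $2\|F\|$ for each $x$, and (i) follows.

For (ii), let $1/h$ be a positive integer, and put

$$b_j=\sup\{\kappa(y):|y-jh|<h\},\qquad \sigma_h=h\sum_jb_j.$$

The step function $y\mapsto b_{\lfloor y/h\rfloor}$ is dominated by the integrable function $\sup_{|y'-y|\le2}|\kappa(y')|$. As $h\to0$ it tends to $\kappa$ almost everywhere. So $\sum_j|b_j|<\infty$ and $\sigma_h\to\int\kappa=0$.

With $c_l$ as in (6), every $t\in[lh,(l+1)h)$ satisfies

$$\kappa^\mu(t)\le\sum_jb_jc_{l+j}\le|\sigma_h|\,c_l/h+\sum_j|b_j|\,|c_{l+j}-c_l|.$$

The interval $[m,m+1)$ consists of $1/h$ cells. The mass of any one of them is at most their average mass $h\mu[m,m+1)$ plus the sum of $|c_{l+1}-c_l|$ over these cells. Therefore

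$$\|(\kappa^\mu)^+\|\le|\sigma_h|\Big(1+\frac{\theta_h(\mu)}h\Big)+\sum_j|b_j|\min\{2,|j|\,\theta_h(\mu)\}.$$

Along a flat sequence the right side tends to $|\sigma_h|$. Let $h\to0$, and then apply the same argument to $-\kappa$.

For (iii), let $f$ be the density. Since $\int\kappa=0$,

$$\kappa^\mu(t)=\int_0^\infty\kappa(y)[f(t+y)-f(t)]\,dy.$$

We have $\|f\|\le1+\varepsilon\le2$, so $\|f(\cdot+y)-f\|\le6$. Also, for $t\in[m,m+1)$, the difference $|f(t+y)-f(t)|$ is at most the variation of $f$ on $[m,m+1+y]$. Summing over $m$ gives $\|f(\cdot+y)-f\|\le(y+2)\varepsilon$. Now use $\min\{6,x\}\le6x^\gamma$. □

THEOREM 1. *Let $n\ge0$ and suppose $H(n)$ holds. Let $\delta$ be the stationary policy of Lemma 2, and let $P$ be given by (9). There is a function $\omega$ of the horizon such that, for every horizon $\mu$ and state $i$,*

$$\int P_i\,d\mu-\omega(\mu)\ \le\ J_i^\delta(\mu)\ \le\ J_i^*(\mu)\ \le\ \int P_i\,d\mu+\omega(\mu). \tag{14}$$

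*It has the following properties.*

(i) *$\omega$ is bounded.*

(ii) *$\omega(\mu_\nu)\to0$ for every flat sequence.*

(iii) *If $H(n+\gamma)$ holds with $0<\gamma\le1$, there is a constant $C_\gamma$ such that $\omega(\mu)\le C_\gamma\varepsilon^\gamma$ whenever $\mu$ has variation $\varepsilon\le1$.*

PROOF. Let $A_0$ be the set of pairs having $z_m(a)\ne0$ for some $m\le n$. Divide the remaining pairs into the recurrent ones, $A_1$, and the transient ones, $A_2$.

For $a\in A_0$, the polynomial in (12) has a negative leading coefficient, while $g_a$ is bounded and tends to 0. So there are positive constants $C_0,\lambda,L_0$, common to these pairs, with $\rho_a\le C_0$ on $[0,L_0)$ and $\rho_a\le-\lambda$ on $[L_0,\infty)$. Put $L=L_0(1+C_0/\lambda)$. Then

$$\rho_a\le\kappa_a-\lambda1_{[L,\infty)},\qquad \kappa_a=C_01_{[0,L_0)}-\lambda1_{[L_0,L)}\in\mathcal K. \tag{15}$$

For $a\in A_1$, we have $\rho_a=g_a$ on $[0,\infty)$. By (12) this function has a nonincreasing integrable majorant, so its norm is finite. Its integral is $z_{n+1}(a)$, which is nonpositive by Lemma 2. Hence

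$$\rho_a=\kappa_a-|z_{n+1}(a)|\,\chi\qquad\text{with }\kappa_a\in\mathcal K. \tag{16}$$

For $a\in A_2$, again $\rho_a=g_a$ on $[0,\infty)$. With $\xi_\mu(y)=\sup_t\mu[t,t+y)$, the bound in (12) and Fubini's theorem give

$$\sup_t|\rho_a^\mu(t)|\le C\int\xi_\mu(y+1)\,\Gamma_a(dy). \tag{17}$$

Now define

$$\omega(\mu)=\xi_\mu(1)\max_j|V_{n+1,j}|+K\sum_{a\in A_0\cup A_1}\|\kappa_a^\mu\|+CK\sum_{a\in A_2}\int\xi_\mu(y+1)\,\Gamma_a(dy) \tag{18}$$

and the nonnegative quantity

$$\Lambda_i^\pi(\mu)=\lambda\sum_{a\in A_0}\int\mu[t+L,\infty)\,M_{ia}^\pi(dt)+\sum_{a\in A_1}|z_{n+1}(a)|\int\mu[t,t+1)\,M_{ia}^\pi(dt). \tag{19}$$

Insert (15) and (16) into (11), and integrate with respect to $\mu$. After the insertion all kernels are bounded, and $M_{ia}^\pi[0,x]\le K(1+x)$, so the order of integration may be changed. Apply Lemma 1(i) to the terms in $\kappa_a$, and apply Lemma 1(ii) and (17) to the pairs in $A_2$. The result is

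$$J_i^\pi(\mu)-\int P_i\,d\mu+\Lambda_i^\pi(\mu)\le\omega(\mu)\qquad\text{for every }\pi. \tag{20}$$

The only one-sided estimate used was (15). Consequently,

$$\Big|J_i^\pi(\mu)-\int P_i\,d\mu+\Lambda_i^\pi(\mu)\Big|\le\omega(\mu)\qquad\text{if }M_{ia}^\pi=0\text{ for all }a\in A_0. \tag{21}$$

The upper bound in (14) follows from (20). Policy $\delta$ uses no pair in $A_0$ and has $\Lambda_i^\delta=0$, so the lower bound follows from (21).

It remains to examine (18). Property (i) follows from Lemma 4(i) and $\xi_\mu\le1$. For (ii), note that $\mu[m,m+1)\le\theta_1(\mu)$ for each integer $m$, so that $\xi_\mu(y)\le\min\{1,(y+2)\theta_1(\mu)\}$. Lemma 4(ii) and dominated convergence then apply.

For (iii), we have $\xi_\mu(y)\le\min\{1,\varepsilon y\}\le(\varepsilon y)^\gamma$. Under $H(n+\gamma)$, the measure $\Gamma_a$ has a moment of order $\gamma$ for $a\in A_2$, and one of order $1+\gamma$ for $a\in A_1$. The former bounds the last sum in (18). By (12), the latter makes the integral in Lemma 4(iii) finite. □

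Taking $\mu$ to be a point mass gives $\sup_\pi I_n^\pi(t)=P(t)+O(1)$. In discrete time, bounds of this kind are due to Brown [2] for $n=0$; see Sladký [18] for polynomial bounds.

*Expansions in the interest rate.* Call $f$ a *shape* if it is a probability density on $[0,\infty)$ with finite $(n+1)$st moment. A shape determines a family of horizons and a discount function,

$$\mu_s(dx)=sf(sx)\,dx,\qquad \phi(t)=\int e_n(x-t)f(x)\,dx. \tag{22}$$

Thus $(-1)^{n+1}\phi^{(n+1)}=f\ge0$ almost everywhere, and $\phi$ is multiply monotone in the sense of Williamson [20].

COROLLARY 1. *Suppose $H(n)$ holds, and let $f$ be a shape. As $s\to0+$,*

$$\sup_\pi\int\phi(st)\,V^\pi(dt)=s^{-1}V_{-1}\int_0^\infty\phi(t)\,dt+\sum_{m=0}^n(-s)^m\phi^{(m)}(0)\,V_m+o(s^n). \tag{23}$$

*The return of $\delta$ has the same expansion. If $f$ has bounded variation and $H(n+\gamma)$ holds with $0<\gamma\le1$, both remainders are $O(s^{n+\gamma})$.*

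PROOF. By (5), $\int\phi(st)V^\pi(dt)=s^nJ^\pi(\mu_s)$. Also $s^n\int e_{n-m}\,d\mu_s=s^m\int e_{n-m}f$. The last integral equals $(-1)^m\phi^{(m)}(0)$ for $0\le m\le n$, and $\int_0^\infty\phi$ for $m=-1$. Since translation is continuous in $L^1$,

$$\theta_h(\mu_s)\le\int_{-\infty}^\infty|f(x+sh)-f(x)|\,dx\to0.$$

If $f$ has bounded variation, then $\mu_s$ has variation $O(s)$. Apply Theorem 1. □

The shape $f(x)=e^{-x}$ gives $v^*(s)=\sum_{m=-1}^ns^mV_m+o(s^n)$. In particular, $P$ does not depend on the choices made in Lemma 2.

When there is one decision per state, this is (1), now proved under $H(n)$. Denardo's equations for the coefficients are recovered as well. The equation $z_m=0$ is his (19a). Multiplying $z_{m+1}=0$ by the limiting matrix of the embedded chain removes the transient rows and gives his (19b).

The shape $f(x)=\alpha(1-x)^{\alpha-1}$ on $[0,1)$ shows that $I_n^\delta(t)-P(t)\to0$ in the $(C,\alpha)$ sense, for every $\alpha>0$. A shape proportional to $(1+x)^{-\beta-n-1}$ gives (23) for the hyperbolic discount function $(1+t)^{-\beta}$, for every $\beta>1$.

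**4. Optimization.** Given a shape $f$, call a policy $\pi$ *$(n,f)$-optimal* if

$$\liminf_{s\to0+}\,[J^\pi(\mu_s)-J^\eta(\mu_s)]\ge0\qquad\text{for every policy }\eta. \tag{24}$$

For the exponential shape this is Veinott's *$n$-discount optimality*. For the uniform shape on $[0,1]$ it is his *$n$-average optimality*. These are definitions (31) and (33) of [5].

Estimates (20) and (21) show that the loss of a policy is governed by the nonnegative quantity (19). This reduces the comparison of criteria to an elementary argument. The sets $A_0$ and $A_1$ below are those in the proof of Theorem 1, and condition (b) is analogous to Sladký's discrete-time conditions [16].

THEOREM 2. *Let $n\ge0$ and suppose $H(n)$ holds. For any policy $\pi$, the following are equivalent.*

(a) *$\pi$ is $(n,f)$-optimal for some shape $f$.*

(b) *For every initial state $i$, we have $M_{ia}^\pi=0$ for each $a\in A_0$, and $M_{ia}^\pi[0,t]=o(t)$ for each $a\in A_1$ with $z_{n+1}(a)<0$.*

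(c) *For every shape, $J^*(\mu_s)-J^\pi(\mu_s)\to0$ as $s\to0+$.*

*In particular, a policy is $n$-discount optimal if and only if it is $n$-average optimal, and the stationary policy $\delta$ is both.*

PROOF. We first show that, for $M=M_{ia}^\pi$ and any shape $f$,

$$\int\mu_s[t,t+1)\,M(dt)\to0\quad\text{if and only if}\quad M[0,t]=o(t). \tag{25}$$

Put $b(x)=M(x-1,x]$ and $\bar b(x)=x^{-1}\int_0^xb$. Then $0\le b\le K$, and the integral in (25) equals $\int b(x/s)f(x)\,dx$. Since $M[0,x-1]\le x\bar b(x)\le M[0,x]$, the right-hand condition says that $\bar b(x)\to0$.

Suppose $\bar b(x)\to0$. Then $\int b(x/s)f(x)\,dx\to0$ for bounded $f$ of compact support. As $b$ is bounded, the same holds for every integrable $f$.

Conversely, suppose $\int b(yx)f(x)\,dx\to0$ as $y\to\infty$. Averaging over $y\in[0,t]$ gives $\int\bar b(tx)f(x)\,dx\to0$. Choose $0<\alpha<\beta$ with $\int_\alpha^\beta f>0$. For $x\in[\alpha,\beta]$ we have $\bar b(tx)\ge(\alpha/\beta)\bar b(t\alpha)$. Hence $\bar b(t\alpha)\to0$, and (25) is proved.

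Assume (a). Taking $\eta=\delta$ in (24) and using Theorem 1 gives $\liminf[J^\pi(\mu_s)-\int P\,d\mu_s]\ge0$. By (20), $\Lambda_i^\pi(\mu_s)\to0$, so each term of (19) tends to 0. Since $\mu_s[t+L,\infty)\uparrow1$ as $s\downarrow0$, this forces $M_{ia}^\pi=0$ for $a\in A_0$. The rest of (b) follows from (25).

Assume (b). By (25), $\Lambda_i^\pi(\mu_s)\to0$ for every shape. Then (21) and (14) give (c). Finally, (c) implies (24) for every shape, and hence (a). Policy $\delta$ satisfies (b) by Lemma 2. □

Condition (c) asks for more than (24), because the competing policy may depend on $s$. Thus an $n$-discount optimal policy is asymptotically as good, in the $n$-average sense, as a policy designed for the particular horizon.

The next example shows that neither moment condition on the recurrent pairs can be relaxed in Theorem 2.

EXAMPLE 1. (An $n$-discount optimal policy that is not $n$-average optimal.) Let $\psi$ be any positive nonincreasing function on $[0,\infty)$ tending to 0. We construct two programs, each with one state and two decisions, $+$ and $-$.

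* In the first, the income is one unit at each epoch, and $\int\psi(y)y^{n+2}Q_\pm(dy)<\infty$.
* In the second, transition times are exponential with mean 1, and $\int\psi(y)y^{n+1}|R_\pm|(dy)<\infty$.

Enlarging $\psi$, we may assume that $\psi(y)\ge1/(1+y)$. Take a smooth function $B\ge0$ supported in $[0,1]$, with maximum 1, and put

$$W(t)=\sum_{j\ge1}\tau_j\,B\big(2^j(t-\tau_j)/\tau_j\big),\qquad \tau_{j+1}\ge2\tau_j\ge2.$$

Then $W(t)/t\ge\frac12$ at the peak of each term. Writing $\hat W(s)=\int e^{-st}W(t)\,dt$, dominated convergence gives

$$s^2\hat W(s)\le\sum_j2^{-j}(s\tau_j)^2e^{-s\tau_j}\to0\qquad(s\to0+).$$

The $r$th derivative of the $j$th term of $W$ is supported in $[\tau_j,2\tau_j]$, and its $L^1$ norm is a constant times $2^{j(r-1)}\tau_j^{2-r}$. We may therefore choose the $\tau_j$ so large that

$$\int\big(1+\psi(t)t^{r-2}\big)|W^{(r)}(t)|\,dt\le1\qquad\text{for }r=n+3,\ n+4.$$

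For the first program, let $\sigma(dy)=W^{(n+4)}(y)\,dy$, which has total mass zero. Complete $|\sigma|$ to a probability $F$ by adding an atom at 1, and set $Q_\pm=F\pm\sigma$. These laws have finite positive means. With $q_\pm$ their transforms, the two stationary policies have values $v^\pm=1/(1-q_\pm)=O(1/s)$. Hence

$$v^+-v^-=2s^{n+4}\hat W\,v^+v^-=o(s^n).$$

For the second program, set $R_\pm(dy)=\pm W^{(n+3)}(y)\,dy$. Then

$$v^+-v^-=2(1+s)s^{n+2}\hat W=o(s^n).$$

At each interest rate some stationary policy is optimal among all policies ([4]; see [5], Section 4). So in either program both stationary policies are $n$-discount optimal.

If both were $n$-average optimal, then $Y=I_{n+1}^+-I_{n+1}^-$ would be $o(t)$. Now $\hat Y=s^{-n-2}(v^+-v^-)$, and comparison of transforms gives $G*Y=2W$ for an integrable function $G$. In the first program $G$ is the convolution of the tails $Q_+(t,\infty)$ and $Q_-(t,\infty)$; in the second, $G(t)=e^{-t}$. It would follow that $W(t)=o(t)$, which is false. □

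**5. Necessity of the hypotheses.** Call a program *deterministic* if each pair has a fixed successor and a fixed positive transition time, and earns its income within that time. Such a program satisfies $H(\alpha)$ for every $\alpha$. For a stationary policy $\eta$ in any program, write

$$m_{ij}^\eta(s)=\mathsf E_i^\eta\sum_{l\ge0}e^{-st_l}1\{S_l=j\}.$$

This is the present value of a unit lump sum paid at each observation of state $j$.

THEOREM 3. *Let $n\ge0$.*

(i) *A sequence of horizons satisfies $J^*(\mu_\nu)-\int P\,d\mu_\nu\to0$ in every deterministic program if and only if it is flat.*

(ii) *Let $f$ be a real function on $[0,\infty)$ with $\int(1+x^{n+1})|f(x)|\,dx<\infty$, and define $\phi$ by (22). Then (23) holds in every deterministic program if and only if $f\ge0$ almost everywhere.*

(iii) *In any program of Section 2, all the functions $m_{ij}^\eta(s)$ have expansions of the form (1) if and only if the transition times satisfy the conditions of $H(n)$.*

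PROOF. Sufficiency in each part follows from Theorem 1 and Corollary 1. For (iii), apply the corollary to the program in which only the decisions of $\eta$ are available. We turn to necessity. In each test program below, $P$ is read off from the expansion of $v^*(s)$.

(i) Fix $L>0$. Let state 1 pay one unit at time $2L$ and then pass to an absorbing state with no income. Here $v_1^*(s)=e^{-2Ls}$, so $P_1(x)=(x-2L)^n/n!$ for $x\ge0$, whereas $I_{n,1}(x)=e_n(x-2L)$. Hence

$$\Big|J_1^*(\mu)-\int P_1\,d\mu\Big|\ge\frac{L^n}{n!}\,\mu[0,L].$$

It follows that $\mu_\nu[0,L]\to0$ for every $L$.

Next fix $h>0$ and a smooth function $\kappa$ supported in $(0,4h)$, with $\int\kappa=0$. Let state 1 lead without income to state 2 after time $jh$, where $j\in\{1,2,3,4\}$. Give state 2 two decisions, each returning to state 2 after time $4h$, with incomes $\pm\kappa^{(n+1)}(y)\,dy$. These incomes have transforms $\pm s^{n+1}\hat\kappa(s)=O(s^{n+2})$. Thus $v^*(s)=O(s^{n+1})$ and $P=0$.

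Since $\int e_n(x-y)\kappa^{(n+1)}(y)\,dy=\kappa(x)$, a decision made in state 2 at time $t$ contributes $\pm\kappa^\mu(t)$ to (5). Choosing the better sign at each epoch gives $J_1^*(\mu)=\sum_{l\ge0}|\kappa^\mu(jh+4lh)|$. Adding the results for the four values of $j$, we obtain

$$\sum_{l\ge1}|\kappa^{\mu_\nu}(lh)|\to0. \tag{26}$$

Let $g=1_{[h,2h)}-1_{[2h,3h)}$, and fix a smooth probability density $B$ supported in $(0,4h)$. There are smooth functions $\bar g\ge g$, supported in $(0,4h)$, whose integral $\varepsilon$ is arbitrarily small. Take $\kappa=\bar g-\varepsilon B$. In the notation of (6),

$$c_{l+1}-c_{l+2}=g^\mu(lh)\le\kappa^\mu(lh)+\varepsilon B^\mu(lh),\qquad \sum_lB^\mu(lh)\le4\max B.$$

As $\varepsilon$ is arbitrary, (26) shows that $\sum_{l\ge2}(c_l-c_{l+1})^+\to0$ along the sequence. The differences $c_l-c_{l+1}$ sum to zero over all integers $l$, so

$$\theta_h(\mu_\nu)=2\sum_{l\ge0}(c_l-c_{l+1})^+\le2\mu_\nu[0,2h]+2\sum_{l\ge2}(c_l-c_{l+1})^+\to0.$$

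(ii) If $f$ is negative on a set of positive measure, then $\int_\alpha^\beta f<0$ for some $0<\alpha<\beta$. Let $B$ be a smooth probability density supported in $(0,1)$. Take one state and two decisions, each lasting one unit of time, with incomes $0$ and $-B^{(n+1)}(y)\,dy$. The second income has transform $-s^{n+1}\hat B(s)<0$. So $v^*=0$, and (23) asserts that the supremum is $o(s^n)$.

Now use the second decision at exactly the epochs in $[\alpha/s,\beta/s]$. With $\tilde B$ the 1-periodic extension of $B$, the return divided by $s^n$ is

$$-\sum_{\alpha/s\le l\le\beta/s}\int B(x-l)\,sf(sx)\,dx=-\int_\alpha^\beta\tilde B(y/s)f(y)\,dy+o(1).$$

Because $\tilde B$ has mean 1, the Riemann–Lebesgue lemma shows that this tends to $-\int_\alpha^\beta f>0$. Thus (23) fails.

(iii) Fix $\eta$ and a state $j$ that is ergodic under $\eta$. Let $F_{ij}$ be the possibly defective law of the time of the first transition into $j$, starting from $i$, and let $f_{ij}(s)$ be its transform. Then

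$$f_{jj}=1-\frac{s}{s\,m_{jj}^\eta},\qquad f_{ij}=\frac{s\,m_{ij}^\eta}{s\,m_{jj}^\eta}\quad(i\ne j).$$

Since $m_{jj}^\eta(s)\to\infty$ and $n\ge0$, the coefficient of $s^{-1}$ in its expansion is nonzero. Hence $f_{ij}(s)$ is a polynomial plus $o(s^r)$, where $r=n+2$ if $i=j$ and $r=n+1$ otherwise. Taking an $r$th difference gives

$$\int(1-e^{-sx})^rF_{ij}(dx)=\sum_{l=0}^r(-1)^l\binom rlf_{ij}(ls)=O(s^r).$$

By Fatou's lemma, $F_{ij}$ has a finite $r$th moment.

Now let $a$ be a pair at state $i$, and suppose $p_{aj'}>0$. If $a$ is recurrent, choose $\eta$ that uses $a$ in an ergodic chain, and take $j=i$. If $a$ is transient, choose any $\eta$ that uses $a$, and any ergodic state $j$ accessible from $j'$. In either case $F_{ij}\ge Q_{aj'}*G$ for a nonzero positive measure $G$ on $[0,\infty)$: take $G=F_{j'j}$ if $j'\ne j$, and the unit mass at 0 if $j'=j$. So $Q_{aj'}$ has a moment of order $n+2$ in the first case and of order $n+1$ in the second. □

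The last example shows that the finiteness of the decision sets cannot be replaced by compactness and continuity.

EXAMPLE 2. (A compact decision set.) Take one state and decisions $k\in[0,1]$, each lasting one unit of time. Decision $k$ pays $k-k^3$ at the start of the transition and $-k$ at its end. Every moment is finite, yet

$$v^*(s)=\max_{0\le k\le1}\Big[k-\frac{k^3}{1-e^{-s}}\Big]=\frac23\Big(\frac{1-e^{-s}}3\Big)^{1/2}.$$

This function has no expansion of the form (1) with $n=1$. □
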